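# A Short Analysis of the Algebraic Attack on Random Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the problem $RandomSelect(L,n,a)$, a learner must recover $GF(2)$-linear functions $f_1,\dots,f_L:\{0,1\}^n\to GF(2^a)$ from examples $(u,f_l(u))$ with random $u$ and hidden random $l$. Krause and Hamann gave an algebraic algorithm that solves a linear system in $O(n^L)$ unknowns and then reconstructs the functions. They showed that, for uniformly random functions and $2^a\ge dnL^4/4$, the reconstruction succeeds with probability approximately at least $1-1/d$. We give a much shorter proof of a stronger result. For $n,L\ge2$, $d\ge1$ and uniformly random functions, the condition $2^a\ge dL^3$ suffices. The bound $1-1/d$ then holds without approximation and covers the whole algorithm, including the collection of examples. For fixed $L$ and $d$, the algorithm uses $O(n^L)$ examples and one linear system in $O(n^L)$ unknowns. The proof consists of a dimension count and a union bound.

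**Keywords:** Lightweight Cryptography, Algebraic Attacks, Algorithmic Learning, Mixtures of Linear Functions

## 1 Introduction

Linear maps are cheap enough for RFID tags, but an eavesdropper can learn them by Gaussian elimination. Lightweight authentication protocols therefore disguise their linear structure. The HB family [6] does so by adding noise. Protocols based on *random selection* [5, 8] keep $L$ linear maps and answer each challenge with one of them, chosen in secret. Passive key recovery then leads to the learning problem $RandomSelect(L,n,a)$.

The main result of Krause and Hamann [7] is a learning algorithm for this problem. It linearizes a system of degree-$L$ equations over $K=GF(2^a)$ and solves it, which gives a *weak solution*. Theorems 2–4 of [7] justify the linearization and extract from the weak solution the multiset $\{f_1(u),\dots,f_L(u)\}$ for any input $u$. Theorem 5 of [7] supplies the final guarantee: if the functions are uniformly random and $|K|\ge dnL^4/4$, then the multisets at inputs of weight one and two determine them with probability approximately at least $1-1/d$. The proofs use a tensor product of matrices, a six-lemma induction on symmetric polynomials, and an analysis of difference sets through birthday approximations. The algorithm also needs the examples to produce a system of full rank, which is supported in [7] by experiments.

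In this paper, we replace that chain by two short arguments.

- We keep *all* solutions of the linear system. Read as polynomials, they have the values $f_l(u)$ as their common roots. No rank condition, symmetric polynomials or multiplicities are needed.
- We recover each function one coordinate at a time, testing each candidate against *all* coordinates already found. For random functions, the errors form a geometric series.

For $n,L\ge2$ and uniformly random functions, this proves the learning result under the weaker condition $|K|\ge dL^3$, which does not involve $n$ (Theorem 1). Theorem 5 of [7] follows in its full range, without the word "approximately" (Corollary 1). No result of [7] is used.

Several ideas come from earlier work. The linear system and the use of inputs of weight at most two are those of [7]. Interpolating a product that vanishes on mixed data goes back to Ar, Lipton, Rubinfeld and Sudan [1], and spaces of vanishing polynomials are central to subspace clustering [10]. Sample bounds through the minimum distance of Reed–Muller codes are standard. They appear in Arora and Ge [2] and in Chen, De and Vijayaraghavan [4], who learn mixtures of two subspaces over $GF(2)$. Matching unordered values by means of their sums underlies [7, Lemma 5.2] and is also used for mixtures of linear regressions [9, 11]. Our contribution is to dispense with the weak solution and to replace the single reference row of [7] by all previous rows. We know of no earlier simplification of the proofs in [7].

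Section 2 describes the algorithm and states the main theorem. Sections 3 and 4 prove it, and Section 5 discusses its limits. Appendix A, which the main proof does not need, gives short proofs of Theorems 1–4 of [7]. It also proves the full-rank property for random functions when $|K|\ge L^3$.

## 2 The Approach

Let $K=GF(2^a)$, $q=|K|$ and $[n]=\{1,\dots,n\}$. Unless stated otherwise, $n,L\ge2$. The oracle returns independent examples $(u,f_l(u))$, with $u\in\{0,1\}^n$ and $l\in[L]$ uniform and independent. We call a pair $(u,w)$ *valid* if $w=f_l(u)$ for some $l$.

Let $e^1,\dots,e^n$ be the standard basis. The *strong solution* is the matrix $A\in K^{n\times L}$ with $A_{i,l}=f_l(e^i)$, so that $f_l(u)=\sum_iA_{i,l}u_i$. It can only be learned up to the order of its columns. Choosing the functions independently and uniformly is the same as choosing $A$ uniformly.

**Definition 1.** The *value set* of $u\in\{0,1\}^n$ is $S(u)=\{f_1(u),\dots,f_L(u)\}$. We write $S_j=S(e^j)$ and, for $i<j$, $S_{ij}=S(e^i+e^j)$.

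Thus $S_j$ is the set of entries of row $j$ of $A$, and $S_{ij}$ is the set of entries of the sum of rows $i$ and $j$.

For $J\subseteq[n]$, put $z_J=\prod_{i\in J}z_i$. Let $\mathcal R\subseteq K[z_1,\dots,z_n,T]$ be the $K$-vector space spanned by $T^L$ and the monomials

$$z_J\,T^{L-j},\qquad J\subseteq[n],\quad 1\le|J|\le j\le L. \tag{1}$$

All of these have total degree at most $L$. The number of monomials in (1) is

$$N=\sum_{k=1}^{L}\binom nk(L-k+1),$$

which is $O(n^L)$ for fixed $L$ and equals the number of unknowns in [7]. Each example $(u,w)$ imposes one linear condition $Q(u,w)=0$ on $Q\in\mathcal R$.

Expand $\prod_{l=1}^L\bigl(T+\sum_iA_{i,l}z_i\bigr)$ and replace each positive power of each $z_i$ by $z_i$. The result is a polynomial $P\in\mathcal R$, monic of degree $L$ in $T$, with

$$P(u,T)=\prod_{l=1}^L\bigl(T+f_l(u)\bigr)\qquad\text{for all }u\in\{0,1\}^n. \tag{2}$$

The learning algorithm has three steps.

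1. Draw $m$ examples. Compute a basis of the space $Z_m$ of all $Q\in\mathcal R$ that vanish on them.
2. For each $u$ of weight one or two, take the common roots in $K$ of the polynomials $Q(u,T)$, $Q\in Z_m$, as the set $S(u)$.
3. For each $v_1\in S_1$, build a column $(v_1,\dots,v_n)$ as follows. For $j=2,\dots,n$, choose $v_j\in S_j$ such that
$$v_i+v_j\in S_{ij}\qquad\text{for all }i<j, \tag{3}$$
and abort if there is no such element. Output the columns obtained.

**Theorem 1.** *Let $n,L\ge2$, $d\ge1$ and $|K|\ge dL^3$, and let $A\in K^{n\times L}$ be uniformly random. Put*

$$m=\left\lceil L\,2^{L+1}\bigl(N+\ln(2Ld)\bigr)\right\rceil .$$

*With probability at least $1-1/d$ over $A$ and the examples, the algorithm outputs the $L$ columns of $A$. It uses $O(mN^2)$ field operations, the cost of Gaussian elimination in step 1, and finds the roots of at most $N$ univariate polynomials of degree at most $L$.*

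Each root computation takes deterministic time polynomial in $L$ and $a$ by Berlekamp's algorithm [3]. Hence, for fixed $L$ and $d$ and $a=O(\log n)$, as in [7], the elimination dominates the running time.

## 3 On Computing the Value Sets

In this section, the functions and the field $K=GF(2^a)$ are arbitrary. Let $Z$ be the space of all $Q\in\mathcal R$ that vanish on every valid pair.

**Theorem 2.** *Let $0<\delta<1$ and $m\ge L\,2^{L+1}(N+\ln(1/\delta))$. With probability at least $1-\delta$ over the examples, $Z_m=Z$. In that case, for every $u\in\{0,1\}^n$, the common roots in $K$ of the polynomials $Q(u,T)$, $Q\in Z_m$, are exactly the elements of $S(u)$.*

We need the classical Reed–Muller distance bound and include its proof.

**Lemma 2.1.** *A nonzero multilinear polynomial $g\in K[z_1,\dots,z_n]$ of degree at most $r$ is nonzero on at least $2^{n-r}$ points of $\{0,1\}^n$.*

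**Proof of Lemma 2.1:** Let $cz_J$, with $c\ne0$, be a term of $g$ of largest degree. Fix the variables outside $J$ in any of the $2^{n-|J|}$ ways, and sum $g$ over all $0/1$ settings of the variables in $J$. Every other term misses a variable of $J$ and so cancels in characteristic 2. The sum is therefore $c$, and some summand is nonzero. □

**Proof of Theorem 2:** By (2), $P\in Z$. Each element of $S(u)$ is a root of $Q(u,T)$ for all $Q\in Z$, and $P(u,T)$ has no other roots. This proves the second assertion.

For the first, let $Z_k\supseteq Z$ be the space obtained from the first $k$ examples, and put $D_k=\dim Z_k-\dim Z$. Since $P\ne0$, we have $D_0\le N$.

Condition on the first $k$ examples and suppose $D_k>0$. Pick $Q\in Z_k\setminus Z$. For some $l$, the function $u\mapsto Q(u,f_l(u))$ is not identically zero on $\{0,1\}^n$. There it is given by a multilinear polynomial of degree at most $L$. By Lemma 2.1, the next example is a non-root of $Q$ with probability at least $\varepsilon=1/(L2^L)$, and then $D_{k+1}<D_k$.

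The quantity $2^{D_k}-1$ never increases, and it is at least halved whenever $D_k$ drops. Its expectation thus shrinks by a factor of $1-\varepsilon/2$ or better with each example, so

$$\Pr[D_m>0]\le\mathbb E\bigl[2^{D_m}-1\bigr]\le2^Ne^{-\varepsilon m/2}\le\delta.\qquad\square$$

## 4 On Computing a Strong Solution from the Value Sets

We now analyze step 3, given the correct sets $S_j$ and $S_{ij}$.

**Theorem 3.** *Let $n,L\ge2$ and $q\ge L^3$, and let $A\in K^{n\times L}$ be uniformly random. With probability at least $1-(L^3-L^2/2)/q$, both of the following hold.*

*a) The entries of the first row of $A$ are distinct.*

*b) For each $l$, when step 3 starts from $v_1=A_{1,l}$, it has exactly one choice at every stage and produces column $l$ of $A$.*

**Proof:** Suppose that $v_i=A_{i,l}$ for all $i<j$. The correct entry $A_{j,l}$ passes test (3). Any other element of $S_j$ equals $A_{j,p}$ for some $p\ne l$, and it passes only if the following event occurs:

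$$E(j,l,p):\qquad A_{j,p}\ne A_{j,l}\quad\text{and}\quad A_{i,l}+A_{j,p}\in S_{ij}\ \text{ for all }i<j.$$

So b) holds if none of these events occurs.

To bound the probability of $E(j,l,p)$, fix row $j$ with $A_{j,p}\ne A_{j,l}$. The condition for a given $i$ says that

$$A_{i,l}+A_{i,r}=A_{j,p}+A_{j,r}\qquad\text{for some }r\in[L].$$

This equation is false for $r=l$, and it has probability $1/q$ for each $r\ne l$. The condition therefore has probability at most $\rho=(L-1)/q\le1/L$. With row $j$ fixed, it depends only on row $i$, so the $j-1$ conditions are independent. Hence $\Pr[E(j,l,p)]\le\rho^{j-1}$.

We have $\sum_{j\ge2}\rho^{j-1}=\rho/(1-\rho)\le L/q$. Summing over the $L(L-1)$ pairs $(l,p)$ and adding the probability of a repetition in the first row, we find that a) or b) fails with probability at most

$$L(L-1)\,\frac Lq+\binom L2\frac1q\le\frac{L^3-L^2/2}{q}.\qquad\square$$

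The *signature* of a vector, in the terminology of [7], is the multiset of its entries.

**Corollary 1** (Theorem 5 of [7], without approximation). *Let $n,L\ge1$, $d\ge1$ and $|K|\ge dnL^4/4$. With probability at least $1-1/d$, a uniformly random $A\in K^{n\times L}$ is determined, up to the order of its columns, by the signatures of its rows and of the sums of pairs of its rows. For $n,L\ge2$, the condition $|K|\ge dL^3$ suffices.*

**Proof:** If $n=1$ or $L=1$, the row signatures always determine $A$ up to column order. Otherwise $nL\ge4$, so $q\ge dL^3$, and a) and b) hold with probability at least $1-1/d$.

In that event, let $B\in K^{n\times L}$ have the same signatures as $A$. Each column of $B$ takes its entries from the sets $S_j$ and satisfies (3). By b), it is the column of $A$ with the same first entry. By a), the first row of $B$ contains each $A_{1,l}$ exactly once. Thus $B$ is a column permutation of $A$, and step 3 computes these columns. □

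**Proof of Theorem 1:** Apply Theorem 2 with $\delta=1/(2Ld)$, and then Theorem 3. The algorithm fails with probability at most

$$\frac1{2Ld}+\frac{L^3-L^2/2}{dL^3}=\frac1d .$$

Step 1 is Gaussian elimination on an $m\times(N+1)$ matrix and costs $O(mN^2)$ field operations.

Step 2 treats $n(n+1)/2\le N$ inputs $u$. For each of them, substitute $u$ into the at most $N+1$ basis polynomials, take the greatest common divisor of the results, and find its roots. At most $3L+1$ monomials survive the substitution, so the substitutions and the gcd cost $O(L^2N)$ operations per input. The gcd is nonzero of degree at most $L$, because $P\in Z_m$.

Step 3 takes $O(n^2L^3)$ additions and comparisons. Since $m\ge L^3N$, the operation counts for steps 2 and 3 are both $O(mN^2)$. □

## 5 Discussion

Some assumption on the secret functions is necessary. Appendix A.2 of [7] exhibits two inequivalent matrices, with $n=2$ and $L=3$, that give the same distribution of examples. In our proof, the randomness of $A$ enters only through Theorem 3.

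Krause and Hamann ask whether a matrix can be reconstructed from its signatures in time and space polynomial in $L$. Step 3 does this for all but a $1/d$ fraction of the matrices when $|K|\ge dL^3$, and it replaces their lookup tables of size $n^{O(L)}$. We do not settle the question for every identifiable matrix, nor do we claim that the bound $dL^3$ is optimal. The linear system still has $\Theta(n^L)$ unknowns for fixed $L$, so our result does not contradict the hardness conjecture of [7].

## References

1. S. Ar, R. J. Lipton, R. Rubinfeld, and M. Sudan. Reconstructing algebraic functions from mixed data. In *Proceedings of FOCS 1992*, pages 503–512, 1992.
2. S. Arora and R. Ge. New algorithms for learning in presence of errors. In *Proceedings of ICALP 2011*, volume 6755 of *LNCS*, pages 403–415. Springer, 2011.
3. E. R. Berlekamp. Factoring polynomials over large finite fields. *Mathematics of Computation*, 24:713–735, 1970.
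4. A. Chen, A. De, and A. Vijayaraghavan. Learning a mixture of two subspaces over finite fields. In *Proceedings of ALT 2021*. arXiv:2010.02841.
5. J. Cichoń, M. Klonowski, and M. Kutyłowski. Privacy protection for RFID with hidden subset identifiers. In *Proceedings of Pervasive 2008*, volume 5013 of *LNCS*, pages 298–314. Springer, 2008.
6. N. J. Hopper and M. Blum. Secure human identification protocols. In *Proceedings of Asiacrypt 2001*, volume 2248 of *LNCS*, pages 52–66. Springer, 2001.
7. M. Krause and M. Hamann. The cryptographic power of random selection. In *Proceedings of SAC 2011*. Cryptology ePrint Archive, Report 2011/511.
8. M. Krause and D. Stegemann. More on the security of linear RFID authentication protocols. In *Proceedings of SAC 2009*, volume 5867 of *LNCS*, pages 182–196. Springer, 2009.
9. A. Krishnamurthy, A. Mazumdar, A. McGregor, and S. Pal. Sample complexity of learning mixtures of sparse linear regressions. arXiv:1910.14106, 2019.
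10. R. Vidal, Y. Ma, and S. Sastry. Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27(12):1945–1959, 2005.
11. D. Yin, R. Pedarsani, Y. Chen, and K. Ramchandran. Learning mixtures of sparse linear regressions using sparse graph codes. arXiv:1703.00641, 2017.

## A The Proofs of the Statements on Weak Solutions

The weak solution $t(A)$ of [7] is the list of coefficients of the monomials (1) in $P$. The matrix $M(\mathcal V)$ of [7] contains the values of these monomials at the pairs $(u,w)$ in a set $\mathcal V$. A linear dependence among its columns is therefore a nonzero $Q\in\mathcal R$ that has no $T^L$ term and vanishes on $\mathcal V$.

### A.1 The Proofs of Theorems 1–4 of [7]

**[7, Theorem 1].** *If the entries of $A$ lie in a subfield with $q_0<L$ elements, then the columns of $M(\mathcal V)$ are dependent for every set $\mathcal V$ of valid pairs.*

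**Proof:** The polynomial $z_1(T^{q_0}+T)\in\mathcal R$ vanishes on all valid pairs. □

**[7, Theorem 2].** *If $L\le q$, then $M(\{0,1\}^n\times K)$ has full column rank.*

**Proof:** Let $Q\in\mathcal R$ be nonzero with no $T^L$ term. By Lemma 2.1, applied to a nonzero coefficient of a power of $T$, some $Q(u,T)$ is nonzero. Its degree is less than $q$, so it does not vanish on all of $K$. □

**[7, Theorem 3].** *Two vectors in $K^L$ give the same values to the elementary symmetric polynomials $s_0,\dots,s_L$ if and only if they have the same signature.*

**Proof:** The polynomial $\sum_js_j(x)T^{L-j}=\prod_l(T+x_l)$ determines, and is determined by, its multiset of roots. □

**[7, Theorem 4].** *The weak solution determines the signature of every sum of rows of $A$.*

**Proof:** The weak solution determines $P$. By (2), the signature of the sum of the rows selected by $u$ is the multiset of roots of $P(u,T)$. □

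### A.2 The Proof of Full Rank for Random Functions

Theorem 2 of [7] concerns all pairs $(u,w)$, including invalid ones. The following statement concerns the examples that the learner actually receives.

**Theorem 4.** *Let $n,L\ge2$ and $q\ge L^3$, and let $A$ be uniformly random. Let $\mathcal V$ consist of $m$ examples, with $m$ and $\delta$ as in Theorem 2. Then $M(\mathcal V)$ has full column rank with probability at least $1-L^2/q-\delta$.*

**Proof:** By Theorem 2, it suffices to bound by $L^2/q$ the probability that $Z$ contains a nonzero $Q$ with no $T^L$ term.

Let such a $Q$ have degree $L-r$ in $T$, where $1\le r\le L$. By (1), its leading coefficient is a multilinear polynomial of degree at most $r$ with no constant term. By Lemma 2.1, this coefficient is nonzero on at least $2^{n-r}$ inputs $u$, none of which is $0$. At each of them, $|S(u)|\le L-r$.

Put $\eta=L(L-1)/q\le1/L$. For fixed $u\ne0$, the values $f_l(u)$ are independent and uniform. If $|S(u)|\le L-r$, then at least $r$ of them repeat a value with a smaller index. Revealing the values in order gives

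$$\Pr\bigl[|S(u)|\le L-r\bigr]\le\sum_{\substack{I\subseteq[L]\\|I|=r}}\ \prod_{l\in I}\frac{l-1}{q}\le\left(\sum_{l=1}^L\frac{l-1}{q}\right)^{r}=\left(\frac\eta2\right)^r .$$

By Markov's inequality, the probability that at least $2^{n-r}$ nonzero inputs have this property is at most $\eta^r$. Summing over $r\ge1$ gives at most $\eta/(1-\eta)\le L^2/q$. □
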